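# Where the Frontiers of Softmax End: Sharp Exponential Width, Logarithmic Rates in Diffusion Models, and Slow Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer softmax networks are a basic model of attention. Cao, Liang, Shi and Song give them convergence guarantees of the same form as those for ReLU and exponential networks, and apply these to diffusion models. The guarantees depend on the least eigenvalue of the Neural Tangent Kernel (NTK). We determine what the model can achieve without reference to this eigenvalue.

If inputs on a common ray differ in norm by a factor of at least $e^{\delta}$, the worst-case width needed to fit $n\ge\delta^{-2}$ points is $\exp(\pi^2/(2\delta))$, up to factors polynomial in $n$. On one dataset of $n$ well-separated real numbers, softmax needs $e^{\Theta(n)}$ neurons, while the network without normalization needs only $2n$. For diffusion models in fixed dimension, the worst-case excess denoising risk of the best network of width $m$ is $\Theta(\log^{-4}m)$. These lower bounds hold for all weights, and hence for every training algorithm.

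Normalizing the inputs removes the obstruction to fitting, but training remains hard. On $n$ equally spaced unit vectors, gradient descent needs width or training time $\exp(\Omega(n^{2/3}))$ at every scale of Gaussian initialization.

## 1 Introduction

Large language models rely on attention [VSP+17], which averages value vectors with softmax weights. Once the keys and values are fixed, an attention head is a two-layer network applied to the query. Cao, Liang, Shi and Song [CLSS24] study this network in the form

$$F(W,x)=m\cdot\frac{\sum_{r=1}^m a_r\exp(\langle w_r,x\rangle)}{\sum_{r=1}^m\exp(\langle w_r,x\rangle)},\tag{1}$$

where the $a_r$ are fixed sign vectors. For scalar outputs, their main theorem says that gradient descent fits $n$ samples at width $\lambda^{-2}n^{2+o(1)}$, where $\lambda$ is the least NTK eigenvalue. They conclude that polynomially many neurons fit any dataset, and that softmax is as economical as ReLU or $\exp$. They then derive a guarantee for score estimation.

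However, $\lambda$ depends on both the data and the activation. A small $\lambda$ might reflect a weakness of the NTK analysis, a poor initialization scale, or a limit of the model itself. This leads to our question:

> $(*)$ *How much better can a softmax network do with a different analysis, initialization or training algorithm?*

**Table 1.** Summary of results. The first two rows are worst-case bounds with matching upper and lower sides.

| | [CLSS24] | This paper |
|---|---|---|
| Width to fit $n\ge\delta^{-2}$ radially $\delta$-separated points | $\lambda^{-2}n^{2+o(1)}$ | $n^{\pm O(1)}e^{\pi^2/(2\delta)}$ |
| Excess denoising risk | in terms of $\lambda$ and an assumed kernel regression rate | $\Theta(\log^{-4}m)$ |
| Gradient descent on $n$ equally spaced unit vectors | $\lambda^{-2}n^{2+o(1)}$ neurons and steps | width or time $e^{\Omega(n^{2/3})}$ |

The first two rows have a common cause. Softmax is unchanged when all logits are shifted. Along a ray, its numerator can therefore be normalized to an analytic function bounded by $m$ on a half-plane, while its denominator stays at least $1$. As a function of $\log\|x\|_2$, the network can then sustain frequencies up to $(2/\pi+o(1))\log m$, and no higher.

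Our contributions are the following.

- **Sharp width.** We find the worst-case width, including the constant in the exponent (Theorem 4.2). We also separate softmax exponentially from the exponential activation (Theorem 4.3).
- **Slow training.** We give data that small softmax networks represent and that ReLU networks learn in polynomial time, but on which no scale of Gaussian initialization makes softmax training efficient (Theorem 4.4).
- **Diffusion models.** We find the optimal approximation rate for the denoiser under the distributional assumptions of [CLSS24] (Theorem 6.2).

## 2 Related Works

### 2.1 Neural Tangent Kernel

The NTK [JGH18] yields widths polynomial in $n$ and $1/\lambda$ for ReLU [DZPS19, MOSW22], exponential [GMS23] and softmax [CLSS24] networks. For ReLU on the sphere, $1/\lambda$ is polynomial in $n$ and the inverse separation [OS20]. The width lower bounds in [MOSW22] are nearly linear in $n$. Proving failure through exponentially small gradients is an established method in high dimension [Sha18, BS26]. Our instance lies in the plane.

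### 2.2 Softmax and Attention

A single head approximates smooth functions on a sphere at a polynomial rate [PTB24]. That work uses large keys of equal norm to select a direction, and we borrow this device. Usami et al. [UHTM26] show that merging heads into one can require exponentially many terms in the number of heads. Our bounds on representation are exponential in the sample size, already in dimension one. Sao [Sao26] studies complex zeros of the softmax denominator in connection with step sizes.

Several of our tools are classical. Counting zeros by Jensen's formula under a bound on the coefficients is standard; see [BEK99]. The Laplace transform damps logarithmic frequency $\omega$ by about $e^{-\pi\omega/2}$, which is the basis of the resolution theory of Laplace inversion [MP78]. The near-affinity of a log-partition function on suitable temperature intervals underlies the cooling schedules of [ŠVV09].

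### 2.3 Diffusion Model

Han, Razaviyayn and Xu [HRX24] reduce score estimation by gradient descent to kernel regression for ReLU networks, and [CLSS24] carries their decomposition over to softmax. Deep ReLU networks achieve polynomial rates for smooth densities [OAS23]. We show that model (1) cannot achieve such rates at polynomial width.

**Roadmap.** Section 3 fixes the setting. Section 4 states the results on fitting and training, and Section 5 gives the key lemmas. Section 6 treats diffusion, and Section 7 concludes. Complete proofs are in the appendix.

## 3 Preliminary

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mathbf i=\sqrt{-1}$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The positive constants $c,C$ may change from line to line. They are absolute unless stated otherwise.

### 3.1 Model, Data, and Algorithm

**Model.** In Eq. (1), $m$ is even, $w_r\in\mathbb R^{d_1}$, $a_r\in\{\pm1\}^{d_2}$ and $a_{2r}=-a_{2r-1}$. We write $S_r(x)=e^{\langle w_r,x\rangle}/\sum_q e^{\langle w_q,x\rangle}$. We call $a$ *balanced* if every vector of $\{\pm1\}^{d_2}$ occurs at least $2^{-d_2-1}m$ times. This is automatic when $d_2=1$, which is our default.

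**Data.** The samples satisfy $\|x_i\|\le1$ and $|y_i|\le1$. The vectors of predictions and labels are $F,Y\in\mathbb R^n$. We say that $W$ *$\epsilon$-fits* the data if $\|F-Y\|^2\le\epsilon$.

**Gradient descent.** With $\mathcal L(W)=\frac12\|F-Y\|^2$ and step sizes $\eta_\tau\ge0$, the update is
$$W(\tau+1)=W(\tau)-\eta_\tau\nabla\mathcal L(W(\tau)).$$
The *training time* is $\sum_\tau\eta_\tau$.

**Initialization.** Symmetric initialization draws $w_{2r-1}=w_{2r}\sim\mathcal N(0,\sigma^2I)$ and a uniform $a_{2r-1}$, independently over pairs. For fixed $d_2$, the resulting $a$ is balanced with probability $1-e^{-\Omega(m)}$.

### 3.2 Neural Tangent Kernel

Differentiating Eq. (1) gives
$$\nabla_{w_r}F(W,x)=(ma_r-F(W,x))\,S_r(x)\,x.\tag{2}$$
As in [CLSS24], $H^*_{ij}=\frac1m\langle\nabla_WF(W(0),x_i),\nabla_WF(W(0),x_j)\rangle$ and $\lambda=\lambda_{\min}(H^*)$.

## 4 Main Results

We first define the quantity that governs the width.

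**Definition 4.1.** Nonzero inputs are *radially $\delta$-separated* if $x_i=\rho x_j$ with $\rho>0$ and $i\ne j$ implies $|\log\rho|\ge\delta$. Let $m^*(n,\delta,\epsilon)$ be the least width at which every such dataset of size $n$, in any dimension, can be $\epsilon$-fitted. Let $\mathcal D_{n,\delta}$ be the one-dimensional dataset
$$x_j=e^{-j\delta},\qquad y_j=(-1)^j,\qquad j\in[n].$$

**Theorem 4.2 (Main result).** Let $\delta\in(0,1/2]$ and $\epsilon\in(0,1/4]$.

- **Part 1.** For every $n$, we have $m^*(n,\delta,\epsilon)\le (n/(\delta\epsilon))^{C}\,e^{\pi^2/(2\delta)}$.
- **Part 2.** If $n\ge\delta^{-2}$, every network that $\epsilon$-fits $\mathcal D_{n,\delta}$ has $m\ge\delta^{C}e^{\pi^2/(2\delta)}$.

The proofs are in Appendices C.3 and B.2. For fixed $\epsilon$, the theorem implies that polynomial width suffices for all radially $\delta$-separated data exactly when $\delta=\Omega(1/\log n)$.

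The next result keeps all inputs in $[1/e,1]$ and identifies normalization as the cause.

**Theorem 4.3 (Softmax versus exponential).** Let $n\ge2$ and consider $\mathcal D_{n,1/n}$.

- **Part 1.** Every softmax network that $\frac14$-fits it has $m\ge\frac12e^{n/13}$. Width $e^{O(n)}$ suffices.
- **Part 2.** An exponential network $\sum_{r=1}^{2n}a_re^{w_rx}$ with $a_r\in\{\pm1\}$ fits it exactly.
- **Part 3.** Replace the leading factor $m$ in Eq. (1) by any $M\in[1,\frac12e^{n/50}]$, and allow $a_r\in[-1,1]$. Then a $\frac14$-fit requires $m\ge\exp(cn^2/\log(2M))$.

The proof is in Appendix B.3. This does not contradict the formal statement of [CLSS24, Theorem 4.2], which involves $\lambda$. It does refute the conclusion that polynomially many neurons fit any dataset.

Distinct unit vectors lie on distinct rays, so Theorem 4.2 fits them at polynomial width. Gradient descent need not find such a fit.

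**Theorem 4.4 (Slow training).** Let $n$ be large, let $L=cn^{2/3}$ for a small constant $c$, and let $x_j=(\cos\frac{\pi j}n,\sin\frac{\pi j}n)$ for $0\le j<n$. There are labels with $\max_j|y_j|=1$ such that the following holds. For every $\sigma>0$ and every even $m\le e^L$, with probability at least $0.99$ over symmetric initialization:

- **Part 1.** $\lambda\le e^{-L}$.
- **Part 2.** Every run of $\widehat T$ steps with training time at most $e^L$, along which the loss never exceeds its initial value, satisfies
$$\|F(\widehat T)-Y\|^2\ge\|Y\|^2-e^{-L}.$$

The proof is in Appendix D.2. Part 2 covers every run with non-increasing loss, as in the analysis of [CLSS24]. On the same inputs, the ReLU kernel has least eigenvalue $\Omega(n^{-3})$ [OS20], so polynomially many ReLU neurons and steps suffice [MOSW22].

## 5 Technical Overview

The first key lemma bounds the oscillation of a network along a ray.

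**Lemma 5.1 (Oscillation $\Rightarrow$ width).** Suppose that

- $\delta\in(0,1/2]$ and $\theta\in(0,\pi/2)$;
- $G_\theta(s):=\log\coth(\pi|s|/(4\theta))$;
- a network of width $m$ is a $\frac14$-fit of $\mathcal D_{n,\delta}$.

Then
$$\frac2n\sum_{k=1}^{n-1}(n-k)\,G_\theta(k\delta)\le\log(2m)+\frac{2+\log\sec\theta}{n\delta}\log m.$$

See Appendix B.1 for the proof. When $\theta$ is close to $\pi/2$ and $n$ is large, the left side is about $\pi^2/(2\delta)$.

The second lemma is a converse.

**Definition 5.2.** Let $\mathcal B(\omega,V)$ be the set of real functions $\psi(s)=\int_{-\omega}^{\omega}\phi(\xi)e^{\mathbf i\xi s}\,\mathrm d\xi$ with $\|\phi\|_{L^1}\le V$.

**Lemma 5.3 (Bandwidth $\Rightarrow$ network).** Suppose that

- $\omega,V\ge1$, $\epsilon\in(0,1/2]$, and $I$ is a union of $\ell$ intervals $[k,k+1]$ with $k\in\mathbb Z$;
- $u_1,\dots,u_J$ are distinct unit vectors;
- $\psi_1,\dots,\psi_J:\mathbb R\to\mathbb R^{d_2}$ have coordinates in $\mathcal B(\omega,V)$;
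- $a$ is balanced and $m\ge(J\ell\omega V/\epsilon)^{C}e^{\pi\omega/2}$, where $C$ depends only on $d_2$.

Then there are weights $(W_R)_{R>0}$ with the following property. If $j$ uniquely maximizes $\langle u_j,z\rangle$, and $\langle u_j,z\rangle=e^s$ with $s\in I$, then
$$\Big\|\lim_{R\to\infty}F(W_R,z)-\psi_j(s)\Big\|\le\epsilon.$$

See Appendix C.2 for the proof. The third lemma concerns Gaussian weights. For complex $\alpha$, put $x(\alpha)=(\cos\alpha,\sin\alpha)$, and extend the inner product bilinearly.

**Lemma 5.4 (A zero-free disc at every scale).** There is a constant $c_0>0$ with the following property. Suppose that

- $L$ is large, $m\le e^L$ and $\gamma=c_0/\sqrt L$;
- $W(0)$ is a symmetric initialization in $\mathbb R^2$ with any $\sigma>0$.

Then, with probability at least $0.99$, for all real $W$ with $\max_r\|w_r-w_r(0)\|\le1$ and all $|\alpha|\le\gamma$, the softmax denominator at $x(\alpha)$ is nonzero and $\sum_r|S_r(x(\alpha))|\le3$.

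See Appendix D.1 for the proof. The lemma makes the network and its gradient analytic and bounded on an arc containing about $n/\sqrt L$ samples. Finite-difference labels are then nearly orthogonal to both. Balancing $n/\sqrt L$ against $L$ gives the exponent $2/3$.

### 5.1 Technical Novelty and Comparison to the Existing Literature

The theory of Laplace inversion is linear, whereas a softmax denominator depends on the weights. Bounding the denominator by $m$ would lose a factor of two in the exponent. We instead apply Jensen's inequality at every sample and sum, so that the terms coming from the denominator telescope.

In the other direction, the output weights are only signs. We encode real coefficients in the number and positions of the neurons, at polynomial cost.

Finally, the zero-free radius obtained from the spread of the logit derivatives, as in [Sao26], shrinks like $1/\sigma$. The radius in Lemma 5.4 does not depend on $\sigma$. This uses the freezing of the random energy model [Der81]: for large $\sigma$, one pair of neurons dominates on the whole disc.

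## 6 Extension on Diffusion

### 6.1 Preliminary of Diffusion

We use the forward process of [CLSS24] with weight function $g\equiv1$. Its marginals are
$$x(t)=e^{-t/2}x(0)+\sqrt{1-e^{-t}}\,\xi,\qquad x(0)\sim p_0,\quad\xi\sim\mathcal N(0,I_d).$$
The network receives $(t,x(t))\in\mathbb R^{d+1}$ and has $d_2=d$. Any fixed rescaling of this input can be absorbed into $W$. The target is $F_*(t,x)=\mathbb E[x(0)\mid x(t)=x]$, and the risk is
$$\mathcal R(W,p_0)=\frac1T\int_0^T\mathbb E\,\|F(W,(t,x(t)))-F_*(t,x(t))\|^2\,\mathrm dt.$$
This is the quantity bounded in the proof of [CLSS24, Theorem 6.6]. It equals the error of the score estimate
$$s_W(t,x)=\frac{e^{-t/2}F(W,(t,x))-x}{1-e^{-t}}$$
under the time weighting $e^t(1-e^{-t})^2$ used in [HRX24].

### 6.2 Main Result of Diffusion

The following class expresses the conditions on $p_0$ in Assumptions 6.1 and 6.4 of [CLSS24].

**Definition 6.1.** Let $\mathcal P_\beta$ be the set of distributions on the unit ball of $\mathbb R^d$ for which $F_*(t,\cdot)$ is $\beta$-Lipschitz for every $t>0$.

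**Theorem 6.2 (Optimal rate for score approximation).** Fix $d\ge1$, $T>0$ and $\beta\ge4$. For all large $m$ and all balanced $a$,
$$\frac{c}{\log^4m}\le\sup_{p_0\in\mathcal P_\beta}\ \inf_W\ \mathcal R(W,p_0)\le\frac{C}{\log^4m},$$
where $c,C$ depend only on $d,T,\beta$. For the distribution used in the lower bound, every $W$ also has unweighted score error
$$\frac1T\int_0^T\mathbb E\,\|s_W(t,x(t))-\nabla\log p_t(x(t))\|^2\,\mathrm dt\ge c.$$

The complete proof is in Appendix E.

*Proof sketch.* Let $p_0$ have a ripple of frequency $k$. At times $t\approx k^{-2}$, the denoiser has $\Omega(k)$ oscillations of height about $1/k$ along rays in $(t,x)$-space. If $k\ge C\log m$, the network misses a constant fraction of them, which costs $\Omega(k^{-4})$. For the upper bound, the Lipschitz condition makes every posterior sub-Gaussian. This controls the radial derivatives of $F_*$. We filter $F_*$ to bandwidth of order $\log m$ and apply Lemma 5.3. ∎

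So at width $\mathrm{poly}(n)$, no version of [CLSS24, Theorem 6.6] can guarantee risk $o(\log^{-4}n)$ over $\mathcal P_\beta$. Reaching risk $\epsilon$ takes width $\exp(\Theta(\epsilon^{-1/4}))$.

## 7 Conclusion

We determined the worst-case width of two-layer softmax networks up to polynomial factors, and their optimal denoising rate up to constants. Both are set by a radial bandwidth that is logarithmic in the width. On normalized inputs, Gaussian initialization creates a separate barrier to training. Guarantees that look alike in terms of $\lambda$ can thus hide exponential differences between activations.

## References

- [BEK99] P. Borwein, T. Erdélyi, G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.*, 1999.
- [BS26] D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
- [CLSS24] Y. Cao, Y. Liang, Z. Shi, Z. Song. Exploring the frontiers of softmax: Provable optimization, applications in diffusion model, and beyond. arXiv, 2024.
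- [Der81] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
- [DZPS19] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
- [GMS23] Y. Gao, S. Mahadevan, Z. Song. An over-parameterized exponential regression. arXiv, 2023.
- [HRX24] Y. Han, M. Razaviyayn, R. Xu. Neural network-based score estimation in diffusion models: Optimization and generalization. arXiv:2401.15604.
- [JGH18] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.
- [MOSW22] A. Munteanu, S. Omlor, Z. Song, D. Woodruff. Bounding the width of neural networks via coupled initialization: A worst case analysis. ICML, 2022.
- [MP78] J. McWhirter, E. Pike. On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind. *J. Phys. A*, 1978.
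- [MV74] H. Montgomery, R. Vaughan. Hilbert's inequality. *J. London Math. Soc.*, 1974.
- [OAS23] K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. ICML, 2023.
- [OS20] S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE J. Sel. Areas Inf. Theory*, 2020.
- [PTB24] A. Petrov, P. Torr, A. Bibi. Prompting a pretrained transformer can be a universal approximator. arXiv:2402.14753.
- [Sao26] P. Sao. Ghosts of softmax: Complex singularities that limit safe step sizes in cross-entropy. arXiv:2603.13552.
- [Sha18] O. Shamir. Distribution-specific hardness of learning neural networks. *JMLR*, 2018.
- [ŠVV09] D. Štefankovič, S. Vempala, E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. *J. ACM*, 2009.
- [UHTM26] H. Usami, K. Hara, A. Tsuboi, N. Matsuda. Exact fusion of softmax attention heads can require exponentially many atoms. arXiv:2611.02943.
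- [VSP+17] A. Vaswani et al. Attention is all you need. NeurIPS, 2017.

# Appendix

**Roadmap.** Appendix A collects basic facts. Appendix B proves the lower bounds on width, and Appendix C gives the construction. Appendix D treats gradient descent, and Appendix E treats diffusion. Appendix F discusses the scope of the results.

## A Basic Tools

**Fact A.1 (Restriction to a ray).** Fix a vector $u$ and one output coordinate, with output weights $a_r\in[-1,1]$. Put $E_r=\max_q\langle w_q,u\rangle-\langle w_r,u\rangle$ and
$$h(\rho)=\sum_ra_re^{-E_r\rho},\qquad Z(\rho)=\sum_re^{-E_r\rho}.$$
All $E_r$ are nonnegative, and at least one is zero. Hence:

- that coordinate of $F(W,\rho u)$ equals $mh(\rho)/Z(\rho)$;
- on $[0,\infty)$, the function $\log Z$ is convex and non-increasing, with values in $[0,\log m]$;
- for complex $\rho$, both $|h(\rho)|$ and $|Z(\rho)|$ are at most $Z(\operatorname{Re}\rho)$.

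**Fact A.2 (Jensen's inequality in a strip).** Let $f$ be entire and bounded on $|\operatorname{Im}s|\le\theta$. Suppose $|f(s\pm\mathbf i\theta)|\le e^{b(s)}$ for real $s$, where $b$ is bounded and continuous. Let $\zeta_1,\dots,\zeta_N$ be distinct real zeros of $f$. Then for real $s$ with $f(s)\neq0$,
$$\log|f(s)|+\sum_kG_\theta(s-\zeta_k)\le\mathbb E\,b(s+X),$$
where $X$ has density $\frac1{2\theta}\operatorname{sech}\frac{\pi x}{2\theta}$.

This is Jensen's inequality for bounded analytic functions on the disc, transported by $z\mapsto\tanh(\pi(z-s)/(4\theta))$. The variable $X$ is symmetric with variance $\theta^2$. The expansion $\log\coth y=2\sum_{k\text{ odd}}e^{-2ky}/k$ gives $\int_0^\infty G_\theta=\pi\theta/2$.

**Fact A.3 (Zeros in a disc).** Let $D$ be a closed disc whose diameter is a real interval. If an entire function $f$ has $N$ distinct zeros in the middle third of that interval, then $|f|\le(3/5)^N\max_D|f|$ on the middle third.

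To see this, rescale to the unit disc and divide by the Blaschke factors of the zeros. For $z,\zeta\in[-1/3,1/3]$ we have $|z-\zeta|/|1-z\zeta|\le3/5$.

**Lemma A.4 ([MV74]).** If the reals $s_k$ have pairwise distances at least $\delta$, then for all complex $c_k$,
$$\int_{-\omega}^\omega\Big|\sum_kc_ke^{\mathbf i\xi s_k}\Big|^2\mathrm d\xi\ge(2\omega-2\pi/\delta)\sum_k|c_k|^2.$$

## B Lower Bounds on Width

### B.1 Bounding the Oscillation

*Proof of Lemma 5.1.* Use Fact A.1 with $u=1$. Put
$$f(s)=h(e^s),\qquad\varphi(s)=\log Z(e^s),\qquad s_j=-j\delta,\qquad b_0=\log\sec\theta.$$
Every prediction is within $1/2$ of its label. So $|f(s_j)|\ge e^{\varphi(s_j)}/(2m)$ for $j\in[n]$, and $f$ has a zero between any two consecutive samples.

On the strip $|\operatorname{Im}s|\le\theta$ we have $|f|\le m$. On its boundary,
$$|f(s\pm\mathbf i\theta)|\le Z(e^s\cos\theta)=e^{\varphi(s-b_0)}.$$

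Fix $j$. For each $i\ne j$, choose a zero in the gap next to $s_i$ on the side facing $s_j$. These zeros are distinct, and the one chosen for $i$ is within $|i-j|\delta$ of $s_j$. Since $G_\theta$ decreases in $|s|$, Fact A.2 gives
$$\sum_{i\ne j}G_\theta((i-j)\delta)\le\log(2m)+\mathbb E[\varphi(s_j+X-b_0)-\varphi(s_j)].\tag{3}$$

For real $b$, let $q=\lceil\max(b,0)/\delta\rceil$. We have
$$\sum_{j=1}^n(\varphi(s_j-b)-\varphi(s_j))\le\sum_{j=1}^n(\varphi(s_{j+q})-\varphi(s_j))=\sum_{j=1}^q(\varphi(s_{n+j})-\varphi(s_j))\le q\log m,$$
where the first step uses that $\varphi$ is non-increasing, the second step telescopes, and the last step uses $0\le\varphi\le\log m$.

Take $b=b_0-X$. Then $\mathbb E\max(b,0)\le b_0+\theta/2$, so $\mathbb Eq\le(b_0+2)/\delta$. Averaging Eq. (3) over $j$ proves the lemma. ∎

### B.2 The Sharp Constant

*Proof of Theorem 4.2, Part 2.* Take $\theta=\pi/2-\delta$. Since $G_\theta(s)\le\log\coth(|s|/2)$, we have
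$$\int_0^\delta G_\theta\le C\delta\log(1/\delta),\qquad\sum_{k\ge1}kG_\theta(k\delta)\le C\delta^{-2}.$$
The left side of Lemma 5.1 is therefore at least
$$2\sum_{k\ge1}G_\theta(k\delta)-\frac2n\sum_{k\ge1}kG_\theta(k\delta)\ge\frac2\delta\int_\delta^\infty G_\theta-C\ge\frac{\pi^2}{2\delta}-C\log\frac1\delta,$$
where the first step uses monotonicity and $n\ge\delta^{-2}$, and the second step uses $\int_0^\infty G_\theta=\pi\theta/2$.

Since $\sec\theta\le2/\delta$, the right side of Lemma 5.1 is at most $\log(2m)+C\delta\log(1/\delta)\log m$. If $\log m\ge\pi^2/(2\delta)$, we are done. Otherwise the last term is $O(\log(1/\delta))$, and hence $\log m\ge\pi^2/(2\delta)-C\log(1/\delta)$. ∎

### B.3 Softmax versus Exponential

*Proof of Theorem 4.3.*

**Proof of Part 1.** Apply Lemma 5.1 with $\delta=1/n$ and $\theta=\pi/4$. Its left side is at least $(n-1)\log\coth1\ge0.27(n-1)$. Its right side is at most $\log2+3.35\log m$. This gives $m\ge\frac12e^{n/13}$. The upper bound is Part 1 of Theorem 4.2.

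**Proof of Part 2.** Consider the map
$$v\in\mathbb R^n\mapsto\Big(\sum_{k=1}^n(e^{(k+v_k)x_j}-e^{kx_j})\Big)_{j\in[n]}.$$
It vanishes at $0$. Its Jacobian there is $[x_je^{kx_j}]_{j,k}$, a nonsingular Vandermonde matrix with rescaled rows. So its image contains a neighborhood of $0$, and in particular the vector $(y_je^{-Rx_j})_j$ for large $R$. Adding $R$ to all $2n$ weights gives an exact fit.

**Proof of Part 3.** Put $\mu=\log(2M)\geq\log 2$ and $K=\lfloor n/(50\mu)\rfloor\ge1$. Let $\Phi=\log Z$. By Fact A.1, $-3\log m\le\Phi'\le0$ on $[1/e,1]$.

Cut $[1/e,1]$ into $K$ equal intervals. On one of them, $\Phi'$ varies by at most $3K^{-1}\log m$. A tangent line $A$ then satisfies $0\le\Phi-A\le3K^{-2}\log m$ on that interval.

On the disc with this interval as diameter, $|he^{-A}|\le\exp(3K^{-2}\log m)$. At the samples in the interval, $|he^{-A}|\ge1/(2M)$. Consecutive samples are at most $1/n$ apart, so the middle third contains at least $n/(5K)-2\ge10\mu-2$ zeros. By Fact A.3 and $\log(5/3)>1/2$,
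$$5\mu-1\le\mu+3K^{-2}\log m.$$
Hence $\log m\ge\frac23\mu K^2\ge cn^2/\mu$. ∎

## C Construction

### C.1 Exponential Sums with Unit Coefficients

**Lemma C.1.** Suppose that

- $\omega,V,\epsilon,I,\ell$ are as in Lemma 5.3;
- $\psi\in\mathcal B(\omega,V)$.

Then there are $P\le(\ell\omega V/\epsilon)^Ce^{\pi\omega/2}$ pairs of positive numbers $E_p,E_p'$ such that
$$\Big|\sum_{p=1}^P\big(e^{-E_pe^s}-e^{-E_p'e^s}\big)-\psi(s)\Big|\le\epsilon\qquad\text{for all }s\in I.$$

*Proof.* Let $Q$ be the logarithm of a standard exponential variable. Its density $q(u)=e^{u-e^u}$ satisfies $\int|q'|=2/e<1$. We also have
$$\Pr[|Q|>U]\le2e^{-U},\qquad\mathbb Ee^{-\mathbf i\xi Q}=\Gamma(1-\mathbf i\xi),\qquad|\Gamma(1-\mathbf i\xi)|^2=\frac{\pi\xi}{\sinh\pi\xi}\ge e^{-\pi|\xi|}.$$
For a bounded interval $(b',b]$,
$$\mathbb E\,\mathbf 1_{(b',b]}(s-Q)=\exp(-e^{-b}e^s)-\exp(-e^{-b'}e^s).$$
So it suffices to find a sum $N$ of $P$ signed interval indicators with $|\mathbb EN(s-Q)-\psi(s)|\le\epsilon$ on $I$.

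**Deconvolution.** With $\phi$ as in Definition 5.2, let
$$\nu(u)=\operatorname{Re}\int_{-\omega}^\omega\frac{\phi(\xi)e^{\mathbf i\xi u}}{\Gamma(1-\mathbf i\xi)}\,\mathrm d\xi,\qquad A=Ve^{\pi\omega/2}.$$
Then $\mathbb E\nu(s-Q)=\psi(s)$, $|\nu|\le A$ and $|\nu'|\le\omega A$.

**Truncation.** Let $U=\lceil\log(4A/\epsilon)\rceil$ and $I'=I+[-U,U]$. This set is a union of at most $\ell(2U+1)$ unit intervals with integer endpoints. For $s\in I$, replacing $\nu$ by $\nu\mathbf 1_{I'}$ changes the expectation by at most $2Ae^{-U}\le\epsilon/2$.

**Rounding.** Cut each of these unit intervals into $\lceil\omega A\rceil$ equal pieces. On each piece, let $N_0$ be the floor of $\nu$ at the left endpoint. Then $|\nu-N_0|\le2$, and $N_0$ changes by at most $1$ between adjacent pieces. So on each unit interval, $N_0$ is a sum of $O(\omega A)$ signed indicators.

**Correction.** Cut each unit interval again, into $\lceil8/\epsilon\rceil$ equal cells. On each cell, let $N_1$ be $\pm2$ times the indicator of a subinterval, chosen to have the same integral as $\nu-N_0$. Put $N=N_0+N_1$ on $I'$, and $N=0$ elsewhere.

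The function $D(u)=\int_{-\infty}^u(\nu\mathbf 1_{I'}-N)$ vanishes at all cell endpoints and outside $I'$. Since $|D'|\le4$, we get $|D|\le\epsilon/2$. Integration by parts gives
$$|\mathbb E D'(s-Q)|=\Big|\int D(s-u)q'(u)\,\mathrm du\Big|\le\epsilon/2.$$
The total error is at most $\epsilon$. The number of indicators is $O(\ell U(\omega A+1/\epsilon))$, and $U=O(\omega+\log(V/\epsilon))$. ∎

### C.2 Assembling the Network

*Proof of Lemma 5.3.* Constants in this proof depend on $d_2$. Fix a basis $b_1,\dots,b_{d_2}$ of $\mathbb R^{d_2}$ consisting of sign vectors. Since $a$ is balanced, we can divide the neuron pairs into $J$ groups, each containing at least $cm/J$ pairs with output weights $\{b_k,-b_k\}$ for every $k$. Let $m_j\ge cm/J$ be the number of neurons in group $j$.

Write $(m_j/m)\psi_j=\sum_kb_k\psi_{jk}$, with $\psi_{jk}\in\mathcal B(\omega,CV)$. Apply Lemma C.1 to each $\psi_{jk}$ with accuracy $c'\epsilon/J$, for a small constant $c'$. Let $P$ be the largest number of pairs needed. By the hypothesis on $m$, we may assume $PJ/m\le c'\epsilon/V$. In particular, every group has enough pairs.

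In group $j$, assign the numbers $E_p,E'_p$ obtained for $\psi_{jk}$ to the neurons of a pair with output weights $b_k,-b_k$. Give all unused neurons $E_r=0$, so that they cancel in pairs in the numerator. Set
$$w_r=(R-E_r)u_j\qquad\text{for }r\text{ in group }j.$$

For $z$ as in the statement, only group $j$ survives as $R\to\infty$. Thus $F(W_R,z)\to mh_j/Z_j$, where $h_j=\sum a_re^{-E_re^s}$ and $Z_j=\sum e^{-E_re^s}$ are sums over that group. We have $m_j-2d_2P\le Z_j\le m_j$. For small $c'$ it follows that
$$\Big\|\frac m{m_j}h_j-\psi_j(s)\Big\|\le\frac\epsilon4,\qquad1\le\frac{m_j}{Z_j}\le1+\frac{\epsilon}{4\sqrt{d_2}V}.$$
Together with $\|\psi_j(s)\|\le\sqrt{d_2}V$, this proves the claim. ∎

### C.3 Fitting Separated Data

*Proof of Theorem 4.2, Part 1.* Let $u_1,\dots,u_J$ be the distinct directions of the inputs, and let $\omega=\pi/\delta+1/2$. Fix one direction. Let $s_k$ be the log-norms of its inputs, and let $y$ be the vector of their labels.

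By Lemma A.4, the real matrix $K_{kl}=\int_{-\omega}^\omega e^{\mathbf i\xi(s_k-s_l)}\,\mathrm d\xi$ satisfies $K\succeq I$. Put
$$\phi(\xi)=\sum_l(K^{-1}y)_l\,e^{-\mathbf i\xi s_l}.$$
The corresponding $\psi$ is real and satisfies $\psi(s_k)=y_k$. Moreover, $\int_{-\omega}^{\omega}|\phi|^2=y^\top K^{-1}y\le n$. So $\psi\in\mathcal B(\omega,\sqrt{2\omega n})$.

Apply Lemma 5.3 with $J,\ell\le n$ and accuracy $\epsilon/(2n)$. The direction of each input is its unique maximizer, so $W_R$ is an $\epsilon$-fit for large $R$. The required width is $(n/(\delta\epsilon))^Ce^{\pi^2/(2\delta)}$. ∎

## D Gradient Descent

### D.1 The Zero-Free Disc

*Proof of Lemma 5.4.* Write $w_r=\sigma(g_r,g'_r)+v_r$, where $g_r,g_r'$ are standard Gaussian and $\|v_r\|\le1$. We will choose a large constant $C_0$ first, and then a small $c_0\le0.1$. For $|\alpha|\le\gamma$,
$$|\cos\alpha-1|\le\gamma^2,\qquad|\sin\alpha|\le1.01\gamma,\qquad\|x(\alpha)-x(0)\|\le2\gamma.$$

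**Case 1: $\sigma\le C_0\sqrt L$.** With probability at least $1-e^{-3L}$, all $|g_r|\le3\sqrt L$. Then $\epsilon_r:=\langle w_r,x(\alpha)-x(0)\rangle$ satisfies $|\epsilon_r|\le\kappa(1+|g'_r|)$, where $\kappa=5C_0c_0$.

Let $p_r=e^{\sigma g_r}/\sum_qe^{\sigma g_q}$. These weights are independent of $g'$, so for $\kappa\le1$,
$$\mathbb E\sum_rp_r\big(e^{\kappa(1+|g'_r|)}-1\big)=O(\kappa).$$
For small $c_0$, Markov's inequality bounds this sum by $1/(2e^2)$ with probability at least $0.999$.

Since $S_r(x(0))\le e^2p_r$, we obtain $\sum_rS_r(x(0))|e^{\epsilon_r}-1|\le1/2$. Therefore
$$\sum_rS_r(x(0))|e^{\epsilon_r}|\le\frac32,\qquad\Big|\sum_rS_r(x(0))e^{\epsilon_r}\Big|\ge\frac12.$$
The ratio of these two quantities is $\sum_r|S_r(x(\alpha))|$, which proves the claim.

**Case 2: $\sigma>C_0\sqrt L$.** Now index the Gaussians by pairs. Let $*$ be the pair with the largest $g_r$, and let $\Delta_r=g_*-g_r$. Put $b=0.4C_0\sqrt L$ and $p_r=e^{bg_r}/\sum_qe^{bg_q}$. We have
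$$\mathbb E[1-p_*]\le\mathbb E\Big[1-\sum_rp_r^2\Big]=\frac1b\,\mathbb E\sum_rp_rg_r\le\frac{\sqrt{2L}}b\le\frac4{C_0},$$
where the first step uses $p_*=\max_rp_r$, the second step is Gaussian integration by parts, and the third step uses $\mathbb E\max_rg_r\le\sqrt{2L}$. So for large $C_0$, with probability at least $0.999$,
$$\sum_{r\ne*}e^{-b\Delta_r}=\frac{1-p_*}{p_*}\le10^{-3}.\tag{4}$$
In particular, $\Delta_r\ge1/b$ for all $r\ne*$.

Next let $D_\pm=\max_r(g_r\pm4\gamma g'_r)-(g_*\pm4\gamma g'_*)\ge0$. Since $g_*'$ has mean zero,
$$\mathbb ED_\pm=\big(\sqrt{1+16\gamma^2}-1\big)\,\mathbb E\max_rg_r\le12c_0^2/\sqrt L.$$
For small $c_0$, both $D_\pm$ are at most $1/b$ with probability at least $0.998$. Then for $r\ne*$ we have $4\gamma|g'_r-g'_*|\le\Delta_r+1/b\le2\Delta_r$. Consequently,
$$\operatorname{Re}\big[(g_r-g_*)\cos\alpha+(g_r'-g_*')\sin\alpha\big]\le-0.99\Delta_r+0.505\Delta_r\le-0.4\Delta_r.$$

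Divide every term of the softmax denominator by $\exp(\sigma(g_*\cos\alpha+g'_*\sin\alpha))$. By Eq. (4), the terms outside the top pair have total modulus at most $2e^2\cdot10^{-3}<0.015$. The two remaining terms have the form $e^{\langle v,x(\alpha)\rangle}$. Each has modulus at least $e^{-1.2}$ and argument in $[-0.2,0.2]$. If $A\ge0.6$ is the sum of their moduli, then the denominator has real part at least $0.98A-0.015>0$, and
$$\sum_r|S_r(x(\alpha))|\le\frac{A+0.015}{0.98A-0.015}\le3.$$

In both cases the events used depend only on $W(0)$, so the conclusion is uniform in $W$ and $\alpha$. ∎

### D.2 The Plateau

*Proof of Theorem 4.4.* Let $k=\lceil10L\rceil$. If the constant in $L=cn^{2/3}$ is small, then $k\pi/n\le\gamma/(2e)$. Define
$$y_j=(-1)^j\binom kj\Big/\binom k{\lfloor k/2\rfloor}\quad\text{for }0\le j\le k,$$
and $y_j=0$ otherwise.

Let $f$ be scalar or vector valued and analytic on $|\alpha|\le\gamma$. We have
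$$\Big\|\sum_jy_jf(\pi j/n)\Big\|\le\Big(\frac\pi n\Big)^k\max_{[0,\gamma/2]}\|f^{(k)}\|\le k!\Big(\frac{2\pi}{n\gamma}\Big)^k\max_{|\alpha|\le\gamma}\|f\|\le e^{-10L}\max_{|\alpha|\le\gamma}\|f\|,$$
where the first step uses the integral formula for a $k$-th finite difference, the second step is Cauchy's estimate, and the last step uses $k!\le k^k$.

Condition on the event of Lemma 5.4, and let $\max_r\|w_r-w_r(0)\|\le1$. On the disc we have $|F|\le3m$, and Eq. (2) gives $\|\nabla_{w_r}F\|\le15m$. Hence
$$|\langle Y,F\rangle|\le3e^{-9L},\qquad\Big\|\sum_jy_j\nabla_{w_r}F(W,x_j)\Big\|\le15e^{-9L}.\tag{5}$$

**Proof of Part 1.** By Eq. (5) and $\|Y\|\ge1$, we have $\lambda\le Y^\top H^*Y\le225e^{-18L}\le e^{-L}$.

**Proof of Part 2.** The initial prediction is zero. If the loss at $W$ is at most the initial loss, then $\|F\|^2\le2\langle Y,F\rangle\le6e^{-9L}$. At real unit inputs, $\|\nabla_{w_r}F\|\le2m$. So for large $n$,
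$$\|\nabla_{w_r}\mathcal L(W)\|\le2m\sqrt n\,\|F\|+15e^{-9L}\le e^{-L}.$$
By induction on the steps, every neuron stays within distance $e^{-L}\sum_\tau\eta_\tau\le1$ of its initial position. Eq. (5) then applies at step $\widehat T$, and gives $\|F-Y\|^2\ge\|Y\|^2-6e^{-9L}$. ∎

## E Diffusion

In this section, constants may depend on $d,T,\beta$. Put $v=e^t-1$ and $\bar x=e^{t/2}x$, so that $\bar x=x(0)+\sqrt v\,\xi$ when $x=x(t)$.

### E.1 The Lower Bound

*Proof of the lower bounds in Theorem 6.2.* Let $k=C_1\log m$, where $C_1$ is a large constant. Let $b=1/\sqrt d$, and let $p_0$ have density proportional to $1+\frac12\cos(ky_1)$ on $[-b,b]^d$.

**Membership in $\mathcal P_\beta$.** The posterior of $x(0)$ is a product measure. Each factor is a Gaussian of variance $v$ restricted to an interval, and such a restriction has variance at most $v$. The first factor is further reweighted by a function with values in $[1/2,3/2]$, which multiplies its variance by at most $3$. All variances are also at most $1$. Therefore
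$$\|\nabla_xF_*\|=\frac{e^{t/2}}v\,\|\operatorname{Cov}[x(0)\mid x(t)=x]\|\le\sqrt{1+v}\,\min(3,1/v)\le4.$$

**The denoiser oscillates.** Let $k^{-2}\le t\le4k^{-2}$ and $|\bar x_1|\le b/2$. For large $k$ we have $1\le k^2v\le5$. With $q(y)=(1+\frac12\cos ky)\mathbf 1_{|y|\le b}$,
$$F_{*,1}-\bar x_1=\frac{\mathbb E[\sqrt v\,\xi_1\,q(\bar x_1+\sqrt v\,\xi_1)]}{\mathbb E[q(\bar x_1+\sqrt v\,\xi_1)]}=-\frac{vk\,e^{-k^2v/2}\sin k\bar x_1}{2+e^{-k^2v/2}\cos k\bar x_1}+O(e^{-ck^2}),$$
where the first step is Bayes' rule, and the second step drops the indicator by a Gaussian tail bound and evaluates the integrals. So wherever $|\sin k\bar x_1|\ge1/2$, this difference has sign opposite to the sine and modulus at least $2c_1/k$, for a constant $c_1>0$.

**The error on one ray.** Consider
$$z(\rho)=\rho\cdot(\tau,b/8,x'),\qquad\rho\in[1,2],\quad\tau\in[k^{-2},2k^{-2}],\quad x'\in[-b/8,b/8]^{d-1}.$$
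Here $\bar x_1(\rho)=\frac b8\rho e^{\rho\tau/2}$ has derivative in $[b/8,b/4]$. So $[1,2]$ contains $K\ge ck$ disjoint intervals, each of length at least $c/k$, on which $F_{*,1}-\bar x_1$ has alternating signs and modulus at least $2c_1/k$.

Fix any $W$. Call an interval *good* if $|F_1-F_{*,1}|\le c_1/k$ at some point of it. Suppose at least $3K/4$ intervals are good. Then at least $K/2-1$ pairs of consecutive intervals are both good. With $h,Z$ from Fact A.1, the entire function
$$f(\rho)=mh(\rho)-Z(\rho)\bar x_1(\rho)=Z(\rho)\,(F_1-\bar x_1)$$
then has at least $K/2-1$ zeros in $[1,2]$. It has modulus at least $c_1/k$ at some point of $[1,2]$, and at most $2m^2$ on the disc with diameter $[0,3]$. Fact A.3 gives
$$c_1/k\le2m^2(3/5)^{K/2-1},$$
which is false when $C_1$ is large. So at least $K/4$ intervals are not good, and
$$\int_1^2\|F(W,z(\rho))-F_*(z(\rho))\|^2\,\mathrm d\rho\ge ck^{-2}.$$

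**Integrating over rays.** The map $(\rho,\tau,x')\mapsto z$ is injective, and its Jacobian has modulus $b\rho^d/8$. On its image, the density $p_t(x)$ is at least a positive constant. The parameters $(\tau,x')$ range over a set of measure at least $ck^{-2}$. Hence $\mathcal R(W,p_0)\ge ck^{-4}$.

Finally, $s_W-\nabla\log p_t=\frac{e^{-t/2}}{1-e^{-t}}(F-F_*)$. The factor is at least $ck^2$ on the region above, so the unweighted score error is at least a constant. ∎

### E.2 Regularity of the Denoiser

**Lemma E.1.** Suppose that

- $p_0\in\mathcal P_\beta$ and $z=(t,x)$ with $0<t\le6T$;
- $D_p(z):=(1+\|x\|)^p\,t^{(1-p)/2}$.

Then for $p\in\{1,2,3\}$,
$$\big\|\partial_s^pF_*(e^sz)|_{s=0}\big\|\le CD_p(z),\qquad\|\partial_tF_*(z)\|\le C(1+\|x\|)/t.$$

*Proof.* The posterior of $y=x(0)$ is proportional to $e^{\Lambda_z(y)}p_0(\mathrm dy)$, where
$$\Lambda_z(y)=A(t)\langle x,y\rangle-B(t)\|y\|^2/2,\qquad A(t)=e^{t/2}/v,\quad B(t)=1/v.$$
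Since $\nabla_xF_*=A(t)\operatorname{Cov}[y]$, the posterior covariance has norm at most $Ct$ for every $x$.

A linear exponential tilt of the posterior is the posterior at another $x$. So the logarithm of its moment generating function has Hessian at most $Ct\cdot I$ everywhere, and the posterior is sub-Gaussian with variance proxy $Ct$. In particular, every $1$-Lipschitz function of $y$ has centered $L^4$ norm at most $C\sqrt t$.

The functions $tA(t)$ and $tB(t)$ are smooth on $[0,6T]$. So for $i\le3$, the function $\Lambda_i=\partial_s^i\Lambda_{e^sz}|_{s=0}$ is $C(1+\|x\|)/t$-Lipschitz on the unit ball. Writing $\operatorname{cum}$ for joint posterior cumulants, the first three derivatives of $F_*(e^sz)$ at $s=0$ are
$$\operatorname{cum}(y,\Lambda_1),\qquad\operatorname{cum}(y,\Lambda_2)+\operatorname{cum}(y,\Lambda_1,\Lambda_1),$$
$$\operatorname{cum}(y,\Lambda_3)+3\operatorname{cum}(y,\Lambda_1,\Lambda_2)+\operatorname{cum}(y,\Lambda_1,\Lambda_1,\Lambda_1).$$
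By Hölder's inequality, a cumulant of order two to four is at most a constant times the product of the centered $L^4$ norms of its arguments. A term with $j$ factors $\Lambda_i$ is therefore at most $CD_j(z)$. Since $D_j\le CD_p$ for $j\le p$, the first claim follows.

For the second claim, $\partial_tF_*=\operatorname{cum}(y,\partial_t\Lambda_z)$, and $\partial_t\Lambda_z$ is $C(1+\|x\|)/t^2$-Lipschitz. ∎

### E.3 The Upper Bound

*Proof of the upper bound in Theorem 6.2.* Let $\omega=\frac1\pi\log m$, $\ell=\lceil3\log m\rceil$ and $I=[-\ell,\ell]$. Take an $\omega^{-8}$-net $u_1,\dots,u_J$ of the open hemisphere of unit vectors with positive time coordinate, with $J=O(\omega^{8d})$.

Fix a real even Schwartz function $\kappa$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. It has integral $1$, and all its moments of positive order vanish. Define
$$f_j(s)=F_*(e^su_j)\mathbf 1_I(s),\qquad\psi_j(s)=\int\omega\kappa(\omega u)f_j(s-u)\,\mathrm du.$$
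Since $\|F_*\|\le1$, we have $\|\psi_j\|\le C$, and the coordinates of $\psi_j$ lie in $\mathcal B(\omega,C\omega\ell)$.

Apply Lemma 5.3 with accuracy $\omega^{-2}$. It requires width $\sqrt m\cdot(\log m)^{O(1)}$, which is at most $m$ for large $m$.

For almost every $z=(t,x)$, the maximizer $j$ is unique. Put $z'=\langle u_j,z\rangle u_j=e^su_j$, so that $\|z-z'\|\le\omega^{-8}\|z\|$. We bound the risk of $W_R$ as $R\to\infty$ on three regions. The bound $\|F\|\le m\sqrt d$ justifies passing to the limit under the integral.

**Region 1: $s\notin I$.** Here $t\le2e^{-\ell}$ or $\|z\|\ge e^\ell$. This has probability $O(m^{-3})$, and the squared error is $O(m^2)$. The contribution is $O(1/m)$.

**Region 2: $s\in I$, and $t<\omega^{-4}$ or $\|x\|>\omega$.** This has probability $O(\omega^{-4})$, and the limiting error is $O(1)$.

**Region 3: $t\ge\omega^{-4}$ and $\|x\|\le\omega$.** For large $m$ we have $|s|\le\ell-1$ and $\|z-z'\|\le C\omega^{-7}\le t/2$. By Lemma E.1 and the Lipschitz condition, the derivative of $F_*$ has norm $O(\omega^5)$ on the segment from $z$ to $z'$. So $\|F_*(z)-f_j(s)\|\le C\omega^{-2}$.

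Let $p\in\{1,3\}$. For every real $u$,
$$\Big\|f_j(s-u)-\sum_{i<p}f_j^{(i)}(s)\frac{(-u)^i}{i!}\Big\|\le CD_p(z)|u|^p.$$
For $|u|\le1$, this follows from Taylor's theorem and Lemma E.1. For $|u|>1$, it follows by bounding each term separately, using $\|f_j\|\le1\le CD_p$ and $D_i\le CD_p$.

Integrating against $\omega\kappa(\omega u)$ gives $\|\psi_j(s)-f_j(s)\|\le CD_p(z)\omega^{-p}$. The limiting squared error in this region is therefore at most
$$C\omega^{-4}+C(1+\|x\|)^6\min(\omega^{-2},\omega^{-6}t^{-2}).$$
The sixth moment of $x(t)$ is bounded uniformly in $t$, and
$$\int_0^\infty\min(\omega^{-2},\omega^{-6}t^{-2})\,\mathrm dt=2\omega^{-4}.$$

Adding the three regions gives $\inf_W\mathcal R(W,p_0)\le C\omega^{-4}=O(\log^{-4}m)$. ∎

## F Discussion

### F.1 Self-attention

Part 3 of Theorem 4.3 applies to an attention head with $m$ arbitrary fixed keys and values bounded by $M$. If $M=\mathrm{poly}(n)$, producing alternating outputs on $n$ well-separated collinear queries requires $\exp(\Omega(n^2/\log n))$ keys.

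### F.2 Scope and Open Questions

The lower bounds for all weights use two features of Eq. (1): it has no bias, and its output weights are bounded. Appending a constant coordinate puts distinct inputs on distinct rays, and Theorem 4.2 then gives polynomial width. Theorem 4.4 shows that distinct rays are not enough for efficient training.

Our upper bounds are existence results with large weights, and we do not claim that gradient descent reaches them. Theorem 4.4 does not cover runs whose loss rises above its initial value. We do not know whether its exponent $2/3$ is optimal.
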